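# Spectral clustering with pooled layer weights: a product law for multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of a multi-layer network usually selects one vector of layer weights and discards the embeddings computed at all the others. We determine what the discarded embeddings contain, in the regime where only partial recovery is possible. As the weight varies, the embedding of a node converges to a Gaussian analytic function on hyperbolic space. This gives the exact optimal mis-clustering error of any finite pool of embeddings under a general multi-layer stochastic block model. For a balanced planted partition model with two layers, the losses of the individual weights relative to the optimal weight multiply exactly. With $L$ layers, $m$ weights fixed in advance achieve a loss of $\exp\{-\Theta(m^{1/(L-1)})\}$. This rate is optimal, whereas selecting the best of $m$ weights loses at least order $m^{-2/(L-1)}$. We also characterize the models in which one weight suffices, and show that the fraction of nodes whose label does not depend on the weight vanishes with exponent $3/8$.

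*Keywords:* Asymptotic Mis-clustering Error; Blaschke Product; Community Detection; Gaussian Analytic Function; Layer Aggregation; Multi-layer Networks; Spectral Clustering

## 1 Introduction

A multi-layer network records several kinds of edges on one set of nodes, and community detection seeks a partition of the nodes that is common to the layers. Spectral methods for this task typically fuse the layers either early or late. Early fusion computes the eigenvectors of a weighted sum of the adjacency matrices (Chen and Hero, 2017). Late fusion computes the eigenvectors of each layer and combines them afterwards (Paul and Chen, 2020; Arroyo et al., 2021).

Exact asymptotic results exist for both approaches. Huang, Weng and Feng (2023), henceforth HWF, studied early fusion under the balanced multi-layer planted partition model (MPPM). They expressed the error at a weight $w$ through a signal-to-noise ratio $\tau^w$ and proposed two algorithms that search for the best weight. For rectangular spiked matrices, Baharav et al. (2025) computed the accuracy of optimally weighted early and late fusion, and proved that early fusion wins when the signal is fully shared. Yang, Sen and Lu (2026) obtained the sharp threshold of a different spectral method, derived from message passing, for multi-view spiked Wigner matrices.

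The searches of HWF compute an embedding at every weight they visit, and keep only one. This raises a question that does not seem to have been asked: *how well can one cluster from the embeddings at several wrong weights taken together?* Early fusion is the case of one weight, and late fusion is the case of the coordinate weights. In all other cases the embeddings share their noise, so one might expect them to be largely redundant. In fact the shared noise can be cancelled.

Our contribution is three-fold. First, we derive the joint limit law of the embeddings at different weights. It holds for general connectivity matrices and community proportions, and for all degrees $\gg\log n$. From it we obtain the exact error of any pool of weights, with an algorithm that attains this error and a matching information-theoretic lower bound. Second, under balanced MPPM we prove a product law for the loss of a pool, and find the optimal rate at which a pool fixed in advance approaches the best weight. Third, we determine exactly when a single weight cannot be improved by pooling, and how many nodes receive the same label at every weight.

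Several earlier ideas are related. Pacco and Ros (2023) computed overlaps between the eigenvectors of two correlated spiked Gaussian matrices. Mondelli, Thrampoulidis and Venkataramanan (2022) combined a linear and a spectral estimator through their joint limit law in generalized linear models. Extrapolating an eigenvector from eigenvectors at other parameter values is known in physics as eigenvector continuation (Frame et al., 2018), where its success is explained by analyticity. Our proofs use path expansions in the tradition of Massoulié (2014) and Bayati, Lelarge and Montanari (2015), and the reproducing kernel of Drury (1978) and Arveson (1998).

## 2 Pooling spectral embeddings over layer weights

### 2.1 Definitions and problem statement

The numbers $K\ge2$ of communities and $L\ge2$ of layers are fixed, and the number $n$ of nodes tends to infinity.

**Definition 1 (Multi-layer stochastic block model).** The labels $c_1,\dots,c_n\in[K]$ are independent with law $\pi$, where every $\pi_k>0$. Given the labels, the entries $A^{(\ell)}_{ij}$, $i\le j$, of the symmetric adjacency matrices are independent Bernoulli$(\Omega^{(\ell)}_{c_ic_j})$ variables. With $J_K$ the matrix of ones, we assume
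$$
\Omega^{(\ell)}=\rho_\ell J_K+\frac{s_\ell}{n}\Gamma_n^{(\ell)},\qquad s_\ell^2=n\rho_\ell(1-\rho_\ell)\gg\log n,\qquad \Gamma_n^{(\ell)}\to\Gamma^{(\ell)} .
$$

Let $r=K-1$, and let $c,c'$ be independent with law $\pi$. Choose $x_1,\dots,x_K\in\mathbb R^r$ with $Ex_c=0$ and $Ex_cx_c^T=I_r$. The signal matrices are
$$
B_\ell=E\big[\Gamma^{(\ell)}_{cc'}\,x_cx_{c'}^T\big],\qquad B(z)=\sum_\ell z_\ell B_\ell\quad(z\in\mathbb R^L).
$$
In a *balanced MPPM*, $\pi$ is uniform and layer $\ell$ has edge probability $p^{(\ell)}$ within communities and $q^{(\ell)}=\rho_\ell$ between them. Then $B_\ell=b_\ell I_r$, where $b_\ell=\lim n(p^{(\ell)}-q^{(\ell)})/(Ks_\ell)$ may have either sign.

**Definition 2 (Weights and embeddings).** A *weight* is a unit vector $v\in\mathbb R^L$, and it is *convex* if $v\ge0$. With $\Pi=I_n-J_n/n$, put
$$
M(v)=\sum_\ell \frac{v_\ell}{s_\ell}\,\Pi A^{(\ell)}\Pi .
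$$
The *embedding* at $v$ consists of orthonormal eigenvectors for the eigenvalues of $M(v)$ outside $[-2-\kappa,2+\kappa]$.

**Definition 3 (Modes and pools).** Fix an orthonormal eigenbasis of $B(v)$. Each of its eigenpairs $(\theta,a)$ with $|\theta|>1$ gives a *mode* $(z,a)$ of $v$, where $z=v/\theta$. Thus $0<|z|<1$ and $B(z)a=a$. A weight is *informative* if it has a mode. A *pool* $\mathcal V$ is a finite set of pairwise non-parallel weights.

We list the modes of a pool as $(z_j,a_j)$, $j\le N$, and write $U$ for the matrix formed by placing its embeddings side by side. The constant $\kappa>0$ is taken smaller than every $|\theta_j|+|\theta_j|^{-1}-2$. The mis-clustering error $\mathrm{err}(\hat c)$ is the fraction of wrong labels, minimized over permutations of $[K]$. The problem is to find the smallest error that can be achieved from $U$.

**Remark 1.** The aggregation $\sum_\ell w_\ell A^{(\ell)}$ of HWF corresponds to the convex weight $v\propto(w_\ell s_\ell)_\ell$. Asymptotically, the centering by $\Pi$ only removes its uninformative first eigenvector (Section 5.2). Theorem 1 and Proposition 1 are unaffected by $o_P(1)$ perturbations of $M(v)$ in operator norm. They therefore also cover the uncentered embeddings, estimated values of $s_\ell$, and data-dependent weights that converge in probability to those of a pool.

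### 2.2 The joint law of the embeddings

For a word $\alpha=(\ell_1,\dots,\ell_k)$ over $[L]$, write $z^\alpha=z_{\ell_1}\cdots z_{\ell_k}$. Let the $g_\alpha$ be independent $\mathcal N(0,I_r)$ vectors, independent of $c$, and define
$$
F(z)=x_c+\sum_{\alpha\neq\emptyset}z^\alpha g_\alpha,\qquad |z|<1 .
$$
Then $EF(z)F(z')^T=(1-\langle z,z'\rangle)^{-1}I_r$. Put $h_j=\sqrt{1-|z_j|^2}$.

**Theorem 1.** *Fix a pool. With probability tending to one, each embedding has one column for each mode of its weight, and the corresponding eigenvalues converge to $\theta_j+1/\theta_j$. There is a random orthogonal matrix $O$, acting within each embedding, such that the empirical law of the pairs $(c_i,\sqrt n\,O^TU^Te_i)$, $i\le n$, converges in probability, in the Wasserstein distance $W_2$, to the law of $(c,y)$, where*
$$
y_j=h_j\,a_j^TF(z_j),\qquad j\le N .
$$

**Remark 2.** The limiting Gram matrix of the eigenvectors is
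$$
G_{jk}=\frac{h_jh_k\langle a_j,a_k\rangle}{1-\langle z_j,z_k\rangle}=\frac{\langle a_j,a_k\rangle}{\cosh d(z_j,z_k)},\tag{1}
$$
where $d$ is the distance in the Klein model of hyperbolic space. The true labels sit at the origin, since $F(0)=x_c$. For one weight, the outlier location $\theta+1/\theta$ and the overlap $h_j$ are the classical ones (Benaych-Georges and Nadakuditi, 2011), and under balanced MPPM the law of $y$ is that in Proposition 3 of HWF.

### 2.3 Pooled spectral clustering

Let $H$ be the $N\times r$ matrix with rows $h_ja_j^T$. Given $c$, the vector $y$ is $\mathcal N(Hx_c,\Sigma)$, where $\Sigma=G-HH^T$ is positive definite (Section 5.2). Define
$$
S_{\mathcal V}=H^T\Sigma^{-1}H .
$$
Let $\mathcal E(S)$ be the Bayes error for estimating $c$ from $S^{1/2}x_c+g$, with $g\sim\mathcal N(0,I_r)$. By sufficiency, the Bayes error for estimating $c$ from $y$ is $\mathcal E(S_{\mathcal V})$.

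**Algorithm 1 (Pooled spectral clustering).**

1. Compute the embedding at each $v\in\mathcal V$, and form $U$.
2. Fit a mixture of $K$ Gaussians with a common covariance matrix to the rows of $\sqrt nU$, by minimizing the $W_2$ distance to their empirical law to within $1/n$.
3. Assign each node to its most probable component.

**Proposition 1.** *Fix a pool with $N\ge1$.*

*(a) If the vectors $Hx_k$ are distinct, the error of Algorithm 1 converges in probability to $\mathcal E(S_{\mathcal V})$.*

*(b) Fix $\sigma>0$, however small, and let $\Xi$ be an independent standard Gaussian matrix. Every estimator $\hat c$ computed from $\sqrt nU+\sigma\Xi$, even with the model parameters known, satisfies $\mathrm{err}(\hat c)\ge\mathcal E(S_{\mathcal V})-o_P(1)$.*

**Remark 3.** The estimator in (b) may use all rows jointly and unlimited computation. The perturbation $\sigma\Xi$ prevents it from decoding the networks from the infinitely many digits of $U$. The bound is sharp as $\sigma\downarrow0$, because the proof of (a) also applies with $\Sigma+\sigma^2I$ in place of $\Sigma$.

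### 2.4 The product law under balanced MPPM

Under balanced MPPM, the signal-to-noise ratio of HWF is $\tau(v)=K\langle v,b\rangle^2$, and $v$ is informative exactly when $\tau(v)>K$. The optimal weight is $b/|b|$, with ratio $\tau_*=K|b|^2$. We assume $\tau_*>K$. The error curve of HWF can be written as
$$
e_K(\tau)=1-E\,\Phi\big(Z+\sqrt{\tau-K}\big)^{K-1},\qquad Z\sim\mathcal N(0,1).
$$
An embedding with ratio $\tau$ has squared overlap $1-K/\tau$ with the true labels. We define its *loss* as the fraction of the optimal squared overlap that it misses:
$$
\delta(\tau)=1-\frac{1-K/\tau}{1-K/\tau_*}.
$$
The loss decreases from $1$ at $\tau=K$ to $0$ at $\tau=\tau_*$.

**Theorem 2.** *Consider a balanced MPPM and a pool $\mathcal V=\{v_1,\dots,v_m\}$ of informative weights. There is $\tau_{\mathcal V}\in(K,\tau_*]$, given by (8) below, such that $S_{\mathcal V}=(\tau_{\mathcal V}/K-1)I_r$ and $\mathcal E(S_{\mathcal V})=e_K(\tau_{\mathcal V})$. If $L=2$, then*
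$$
\delta(\tau_{\mathcal V})=\prod_{j=1}^m\delta\big(\tau(v_j)\big).\tag{2}
$$
*For general $L$, the left side of (2) is at least the right side. Equality holds if and only if some $v_j$ is parallel to $b$, or $b,v_1,\dots,v_m$ lie in a two-dimensional subspace.*

**Remark 4.** The distances between the weights do not appear in (2). Two distinct but almost equal weights give almost identical embeddings, and yet pooling them essentially squares the loss. Their difference contains the derivative of $F$, which serves to cancel noise.

**Remark 5.** The right side of (2) is the squared modulus of a Blaschke product at the origin. Take $L=2$ and an infinite sequence of pairwise non-parallel informative weights, none optimal. Since $1-\delta(\tau)\asymp\tau-K$, the pooled error tends to $e_K(\tau_*)$ if and only if
$$
\sum_j\big(\tau(v_j)-K\big)=\infty .
$$
Thus embeddings that are each arbitrarily close to random guessing can together approach the optimal one.

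**Remark 6.** For the pool of coordinate weights, $\Sigma$ is diagonal and $\tau_{\mathcal V}-K=\sum_\ell(\tau(e_\ell)-K)_+$. This is the network analogue of the late-fusion formula of Baharav et al. (2025). The bound $\tau_{\mathcal V}\le\tau_*$ shows that the dominance of optimal early fusion holds here against every pool.

### 2.5 Pooling versus weight selection

Suppose the weights must be fixed before $b$ is known, as in a grid search. Write $\delta_b(\mathcal V)=\delta(\tau_{\mathcal V})$. Uninformative weights are ignored, and the loss is $1$ if no weight is informative.

**Theorem 3.** *Let $\mathcal B\subset\mathbb R^L$ be compact with nonempty interior. Let $v_0$ be a weight with $\langle v_0,b\rangle>1$ for all $b\in\mathcal B$, and let $V$ be any neighbourhood of $v_0$ in the unit sphere. There are constants $c_0,C_0>0$ such that, for all $m\ge1$,*
$$
e^{-C_0m^{1/(L-1)}}\le\inf_{\mathcal V\subset V,\ |\mathcal V|\le m}\ \sup_{b\in\mathcal B}\delta_b(\mathcal V)\le C_0\,e^{-c_0m^{1/(L-1)}} .
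$$
*A grid attains the upper bound. In contrast, every pool of $m$ weights satisfies*
$$
\sup_{b\in\mathcal B}\min_{v\in\mathcal V}\delta_b(\{v\})\ge c_0\,m^{-2/(L-1)} .
$$

**Remark 7.** The set $V$ may be tiny and need not contain the optimal weight. For example, let $L=2$, $b_1>1$ and $b_2<0$, so that the second layer is disassortative. Every convex weight has $\tau(v)\le K\max(b_1^2,b_2^2)<\tau_*$. Pools of convex weights nevertheless approach $\tau_*$ exponentially fast.

### 2.6 When one weight suffices

Under balanced MPPM, pooling cannot beat the optimal weight. The next result shows that this is exceptional.

**Theorem 4.** *Consider the general model of Definition 1.*

*(a) Let $v$ be informative, and let $E_v$ be the span of the vectors $a$ in its modes. No pool containing $v$ has a smaller value of $\mathcal E(S_{\mathcal V})$ than $\{v\}$ if and only if*

- *(i) $B_\ell a=v_\ell B(v)a$ for all $a\in E_v$ and all $\ell$, and*
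- *(ii) $\|B(v')|_{E_v^\perp}\|\le1$ for every weight $v'$.*

*If (i) fails for some $\ell$, then adding the weight proportional to $v+te_\ell$ strictly lowers $\mathcal E(S_{\mathcal V})$ for all small $t>0$.*

*(b) Suppose the $B_\ell$ commute. In a common eigenbasis, write $B_\ell=\mathrm{diag}(b^{(1)}_\ell,\dots,b^{(r)}_\ell)$. Then every pool satisfies*
$$
S_{\mathcal V}\preceq\mathrm{diag}\big((|b^{(k)}|^2-1)_+\big)_{k\le r}.
$$
*Pools from an open set $V$ of weights approach this bound, provided that each $k$ with $|b^{(k)}|>1$ has $|\langle v,b^{(k)}\rangle|>1$ for some $v\in V$.*

**Remark 8.** Suppose a weight detects all $K-1$ community contrasts. By (a), it can be improved by pooling unless the $B_\ell$ are proportional to one another.

The improvement can be as large as possible. Take $\pi$ uniform, $L=2r$ and $B_{2k-1}=B_{2k}=e_ke_k^T$. No layer is informative alone. Every single weight has
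$$
\operatorname{tr}S=\sum_k\big((v_{2k-1}+v_{2k})^2-1\big)_+\le1 .
$$
Its mutual information with the label is then at most $1/2$, so by Fano's inequality its error is at least $1-(\frac12+\log2)/\log K$. The pool of the $r$ convex weights $(e_{2k-1}+e_{2k})/\sqrt2$ has $S=I_r$, and its error is at most $K\Phi(-\sqrt{K/2})$. As $K$ grows, the first error tends to one and the second to zero.

### 2.7 Stability of the labels

A simpler use of many weights is to trust only the nodes on which they all agree. Consider a balanced MPPM with $K=L=2$ and $0<b_1,b_2\le1<|b|$, so that the layers are informative only in combination. Let $I_\varepsilon$ be the arc of convex weights with $\tau(v)\ge2+\varepsilon$. At each $v\in I_\varepsilon$, estimate $x_{c_i}\in\{\pm1\}$ by the sign of the $i$th entry of the top eigenvector of $M(v)$, oriented to correlate positively with the labels.

**Proposition 2.** *Consider the fraction of nodes labelled correctly at every $v\in I_\varepsilon$, and the fraction labelled incorrectly at every $v\in I_\varepsilon$. As $n\to\infty$, both converge in probability to constants. As $\varepsilon\downarrow0$, both constants are of exact order $\varepsilon^{3/8}$.*

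Unanimous nodes are therefore rare, and the proportion of errors among them stays bounded away from zero. The exponent comes from the persistence problem for Kac polynomials (Dembo et al., 2002; Poplavskyi and Schehr, 2018; FitzGerald, Tribe and Zaboronski, 2022).

## 3 Numerical Illustration

We evaluate the limit formulas at the parameters of Figure 1 of HWF: $K=L=2$, $n=6000$, $p^{(1)}=p^{(2)}=0.02$, $q^{(1)}=0.018$ and $q^{(2)}=0.013$. The entries below come from their formula for $\tau^w_n$ and from (2), and are not simulations. The optimal weight has $w_1\approx0.2$, $\tau_*=9.71$ and error $0.025$. Each row adds one poor weight to the pool.

| Added $w_1$ | Its $\tau$ | Its error | Pooled $\tau$ | Pooled error |
|---|---|---|---|---|
| 0.75 | 2.76 | 0.269 | 2.76 | 0.269 |
| 0.70 | 3.47 | 0.196 | 4.46 | 0.134 |
| 0.65 | 4.28 | 0.143 | 7.00 | 0.057 |
| 0.60 | 5.16 | 0.104 | 8.92 | 0.031 |

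All four weights favour the weaker layer, and each mislabels more than a tenth of the nodes. Together they come close to the optimal weight.

## 4 Conclusions and Discussions

The embeddings at different layer weights are evaluations of one Gaussian analytic function, so combining them is an interpolation problem with an exact solution. Under balanced MPPM, pooling can replace the search for the optimal weight. When the signal matrices are not proportional, it can do better than any single weight. Some questions remain.

- The pool is fixed as $n\to\infty$. Large or tightly spaced pools make $G$ ill-conditioned, and we have not determined how fast the pool may grow with $n$.
- We pool only the eigenvectors of outlying eigenvalues. We do not know how many edge eigenvectors at uninformative weights are needed to recover the signal.
- Proposition 1(b) concerns methods that see only the embeddings. It does not limit methods that return to the networks, such as message passing.

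## 5 Appendix

### 5.1 Organization

Section 5.2 collects notation and preliminary facts. Sections 5.3 and 5.4 prove Theorem 1 and Proposition 1. Sections 5.5–5.7 prove Theorems 2–4, and Section 5.8 proves Proposition 2.

### 5.2 Notations and Preliminaries

**Signal and noise.** Let $X$ be the $n\times r$ matrix with rows $x_{c_i}^T/\sqrt n$. Let $W_\ell$ be the off-diagonal part of $(A^{(\ell)}-E[A^{(\ell)}\mid c_1,\dots,c_n])/s_\ell$. Put $\bar W(z)=\sum_\ell z_\ell\Pi W_\ell\Pi$ and $s=\min_\ell s_\ell$. Given the labels, and uniformly in $i\ne j$,
$$
nE\,W_\ell(i,j)^2=1+o(1),\qquad |W_\ell(i,j)|\le1/s .\tag{3}
$$

We use the following norm bound (Latała, van Handel and Youssef, 2018; Benaych-Georges, Bordenave and Knowles, 2020). Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, with variances at most $(1+o(1))/n$ and moduli uniformly $o(1/\sqrt{\log n})$. Then its norm is at most $2+o_P(1)$.

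The constant function and the coordinates of $k\mapsto x_k$ form an orthonormal basis of $L^2(\pi)$. Hence $\Gamma^{(\ell)}_{kk'}-x_k^TB_\ell x_{k'}$ is a function of $k$ plus a function of $k'$, and the centering removes it. Also $\Pi X=X+o_P(1)$, and the omitted diagonals have norm at most $1/s$. Extending $M$ linearly, we obtain for each $z\in\mathbb R^L$, in operator norm,
$$
M(z)=XB(z)X^T+\bar W(z)+o_P(1),\qquad\|\bar W(z)\|\le2|z|+o_P(1).\tag{4}
$$

For Remark 1, let $v$ be convex and $A=\sum_\ell v_\ell A^{(\ell)}/s_\ell$. Then $A=\beta_nJ_n/n+O_P(1)$ with $\beta_n\to\infty$, so the top eigenvector of $A$ is $u_1=\mathbf 1/\sqrt n+O_P(1/\beta_n)$. It follows that $(I-u_1u_1^T)A(I-u_1u_1^T)=M(v)+O_P(1/\beta_n)$.

**A Hilbert space.** Let $\mathcal H$ be the real $\ell^2$ space indexed by all words, including the empty one. For $|z|<1$ put $k_z=(z^\alpha)_\alpha$, so that $\langle k_z,k_{z'}\rangle=(1-\langle z,z'\rangle)^{-1}$. This is the Drury–Arveson kernel. For $f\in\mathcal H$, the function $f(z)=\sum_\alpha f_\alpha z^\alpha$ is holomorphic on the unit ball of $\mathbb C^L$, and $|f(z)|\le\|f\|(1-|z|^2)^{-1/2}$.

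The matrix $G$ is the Gram matrix of the vectors $h_jk_{z_j}\otimes a_j$ in $\mathcal H\otimes\mathbb R^r$. The matrix $\Sigma$ is their Gram matrix after the empty word is deleted. If $\gamma^T\Sigma\gamma=0$, then $\sum_j\gamma_jh_jp(z_j)a_j=0$ for every polynomial $p$ with $p(0)=0$. We can choose $p$ to be nonzero at exactly one of the distinct points among the $z_j$. The vectors $a_j$ at that point are orthonormal, so $\gamma=0$. Thus $\Sigma\succ0$.

By the Woodbury identity,
$$
P_{\mathcal V}:=H^TG^{-1}H=S_{\mathcal V}(I+S_{\mathcal V})^{-1}.\tag{5}
$$
For $a\in\mathbb R^r$, the number $a^TP_{\mathcal V}a$ is the squared norm of the projection of $k_0\otimes a$ onto the span of the $k_{z_j}\otimes a_j$. In particular, $P_{\mathcal V}$ and $S_{\mathcal V}=(I-P_{\mathcal V})^{-1}-I$ increase with the pool and do not depend on the chosen eigenbases.

### 5.3 Proof of Theorem 1

We condition on the labels, whose proportions converge to $\pi$ almost surely. Put $\xi_\emptyset(i)=x_{c_i}$. For $\alpha=(\ell_1,\dots,\ell_k)$, put
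$$
\xi_\alpha(i)=\sum_{i=i_0,\,i_1,\dots,i_k\ \text{distinct}}W_{\ell_1}(i_0,i_1)\cdots W_{\ell_k}(i_{k-1},i_k)\,x_{c_{i_k}} .
$$
Let $Y_\alpha$ have rows $\xi_\alpha(i)^T/\sqrt n$, so that $Y_\emptyset=X$. Write $\alpha^-=(\ell_2,\dots,\ell_k)$, and write $\ell\alpha$ for the word obtained by prefixing $\ell$.

**Lemma 1.** *For any finite set of nonempty words, the empirical law of $(c_i,(\xi_\alpha(i))_\alpha)$ converges in probability, together with all its moments, to the law of $(c,(g_\alpha)_\alpha)$.*

*Proof.* Fix distinct nodes $i,i'$, which we call roots. Consider a product of coordinates of the $\xi_\alpha$, each evaluated at a root, and expand its expectation as a sum over tuples of paths. An *edge* means a layer together with an unordered pair of nodes.

A tuple contributes zero unless every edge is used at least twice. By (3), an edge used $t\ge2$ times contributes $O(n^{-1}s^{2-t})$. Suppose the tuple has $e$ distinct edges and $u$ non-root vertices. Every vertex is connected to a root, so $u\le e$. There are boundedly many shapes of tuples, and $O(n^u)$ tuples of each shape. Hence the only tuples that survive in the limit have $u=e$ and use every edge exactly twice.

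When $u=e$, the edges form a forest with one root in each tree. Exactly two paths use any given first edge. The longer of the two shares its last edge with another path, and in a tree that path must have the same first edge. So the two paths coincide. The paths therefore form identical pairs, and different pairs meet only at the roots.

A pair whose word has length $k$ contributes
$$
(1+o(1))\,n^{-k}\sum_{i_1,\dots,i_k}x_{c_{i_k}}x_{c_{i_k}}^T\to I_r .
$$
The disjointness constraints change the total by $O(1/n)$. This is Wick's formula for standard Gaussian vectors that are independent across words and roots, and it holds uniformly in $i,i'$.

Consequently, the average of any monomial over a community has mean tending to the Gaussian moment and variance tending to zero. The limit law is determined by its moments. ∎

**Lemma 2.** *In Frobenius norm, $W_\ell Y_\alpha=Y_{\ell\alpha}+\mathbf 1\{\ell=\ell_1\}Y_{\alpha^-}+o_P(1)$. For $\alpha=\emptyset$ the second term is absent.*

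*Proof.* The case $\alpha=\emptyset$ is an identity. Let $\alpha$ have length $k\ge1$. We split $\sum_jW_\ell(i,j)\xi_\alpha(j)$ into three parts, according to the path that starts at $j$.

The paths that avoid $i$ give exactly $\xi_{\ell\alpha}(i)$.

The paths that visit $i$ without using the edge $(\ell,\{i,j\})$ give $O(n^k)$ terms. Each is a bounded multiple of a product of $k+1$ distinct independent centered variables. Two terms are orthogonal unless they have the same edge set, and each edge set occurs boundedly often. The sum has second moment $O(n^k\cdot n^{-k-1})=o(1)$.

The remaining paths begin with the edge $(\ell,\{i,j\})$, which requires $\ell_1=\ell$. They give
$$
\sum_\gamma\sum_{j\notin\gamma}W_\ell(i,j)^2\,T_\gamma ,
$$
where $\xi_{\alpha^-}(i)=\sum_\gamma T_\gamma$ is the path expansion. By (3), $W_\ell(i,j)^2$ has variance $O(n^{-1}s^{-2})$. The same orthogonality argument shows that replacing it by its mean causes an error with second moment $O(s^{-2})$. Finally, $\sum_{j\notin\gamma}EW_\ell(i,j)^2=1+o(1)$ uniformly in $\gamma$, and the $T_\gamma$ are orthogonal. So this part equals $\xi_{\alpha^-}(i)+o(1)$ in $L^2$.

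All the bounds are uniform in $i$, and averaging over $i$ proves the lemma. ∎

We now prove the theorem. By Lemma 1, $Y_\alpha^TY_\beta\to\mathbf 1\{\alpha=\beta\}I_r$ and $\Pi Y_\alpha=Y_\alpha+o_P(1)$.

**The resolvent.** Fix $|z|<1$. Put $Y_k(z)=\sum_{|\alpha|=k}z^\alpha Y_\alpha$ and $Y_{-1}(z)=0$. Then $\|Y_k(z)\|_F^2\to r|z|^{2k}$, and Lemma 2 gives
$$
\bar W(z)Y_k(z)=Y_{k+1}(z)+|z|^2Y_{k-1}(z)+o_P(1).
$$
Summing over $k\le T$,
$$
\big(1+|z|^2-\bar W(z)\big)\sum_{k\le T}Y_k(z)=X-Y_{T+1}(z)+|z|^2Y_T(z)+o_P(1).
$$
By (4), the matrix $R(z)=(1+|z|^2-\bar W(z))^{-1}$ is positive definite with high probability, and its norm is at most $(1-|z|)^{-2}+o_P(1)$. Therefore
$$
\Big\|R(z)X-\sum_{k\le T}Y_k(z)\Big\|_F\le C_z|z|^T+o_P(1).\tag{6}
$$

Let $\tilde U$ have columns $\tilde u_j=h_jR(z_j)Xa_j$. Apply Lemma 1 and (6), letting first $n$ and then $T$ tend to infinity. This gives $X^TR(z)X\to I_r$ and $\tilde U^T\tilde U\to G$. It also shows that the labels and the rows of $\sqrt n\tilde U$ have the limit law stated in the theorem.

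**Approximate eigenvectors.** By (4) and $B(z_j)a_j=a_j$,
$$
\big(M(z_j)-1-|z_j|^2\big)\tilde u_j=h_jXB(z_j)X^TR(z_j)Xa_j-h_jXa_j+o_P(1)=o_P(1).
$$
With $z_j=v/\theta_j$, this reads $M(v)\tilde u_j=(\theta_j+1/\theta_j)\tilde u_j+o_P(1)$. By (1), the $\tilde u_j$ that belong to one weight are asymptotically orthonormal. So each value $\theta+1/\theta$ with $|\theta|>1$ attracts at least as many eigenvalues of $M(v)$ as the multiplicity of $\theta$ in $B(v)$.

**No other outliers.** For $0<t<1$,
$$
X^T\big(t+1/t-\bar W(v)\big)^{-1}X=tX^TR(tv)X\to tI_r\prec I_r .
$$
Hence $\bar W(v)+XX^T\prec(t+1/t)I$ with high probability. If $B(v)$ has $r_+$ eigenvalues above $1$, then $B(v)\preceq I+B_+$ for a matrix $B_+$ of rank $r_+$. By (4) and interlacing, $M(v)$ has at most $r_+$ eigenvalues above $t+1/t+o_P(1)$. Choose $t$ with $t+1/t<2+\kappa$, and apply the same argument to $-v$.

The counts now match, so the $\tilde u_j$ of each weight asymptotically form an orthonormal basis of the span of its embedding. Thus
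$$
\|UO-\tilde U\|_F=o_P(1)\tag{7}
$$
for a block-diagonal orthogonal matrix $O$. This proves the theorem. ∎

### 5.4 Proof of Proposition 1

**(a)** The class of mixtures is invariant under rotation, so we may work with the rows of $\sqrt nUO$. Passing to subsequences, we may assume that the convergence in Theorem 1 is almost sure. The law of $y$ belongs to the class. By the triangle inequality, the fitted mixtures converge to it in $W_2$.

Their second moments are therefore bounded. Along any subsequence we can extract a further one on which the fitted covariance converges and the fitted mixing measure converges weakly to a measure with at most $K$ atoms. The limiting mixture is the law of $y$, which has a density, so the limiting covariance is nonsingular. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), and the $K$ true means are distinct. Hence all fitted parameters converge to the true ones, up to a permutation.

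The fitted decision regions are convex, and their indicators converge almost everywhere to those of the Bayes regions. Weak convergence to an absolutely continuous law is uniform over convex sets (Ranga Rao, 1962). Applying this within each community proves (a).

**(b)** We first couple the embedding to independent rows. Set $\tilde U=0$ on the event that some $R(z_j)$ fails to exist or has norm above $2(1-|z_j|)^{-2}$. This event is invariant under permutations of the nodes and has vanishing probability. Then $\tilde U$ is bounded and, given the labels, its rows are exchangeable within communities. We also set $U=0$ on the vanishing event that it does not have $N$ columns.

Given the labels, draw a matrix $Y'$ with independent rows $y_i'\sim\mathcal N(Hx_{c_i},\Sigma)$, independently of the networks. Permute its rows within communities so as to minimize $\|\sqrt n\tilde U-Y'\|_F$, breaking ties uniformly. By exchangeability, the permutation is uniform given the labels and the original $Y'$. So the permuted matrix, still called $Y'$, has the same conditional law given the labels.

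Within each community, the rows of both matrices have the same $W_2$ limit. Using (7) and uniform integrability, we get
$$
E\|\sqrt nUO-Y'\|_F^2=o(n).
$$

Let $\mathcal O$ be an $n^{-1/2}$-net of the orthogonal group with $\log|\mathcal O|=O(\log n)$, and let $\hat O\in\mathcal O$ be nearest to $O$. Let $\mathbb P$ be the joint law of the labels and $\sqrt nU+\sigma\Xi$. Let $\mathbb Q$ be the joint law of the labels and $Y'O'^T+\sigma\Xi$, where $O'$ is independent and uniform on $\mathcal O$. The chain rule and convexity of relative entropy give
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\log|\mathcal O|+\frac{E\|\sqrt nU-Y'\hat O^T\|_F^2}{2\sigma^2}=o(n).
$$

Under $\mathbb Q$, the estimator is a randomized function of $Y'$. Given $Y'$ and the randomization, the labels are independent, and node $i$ is correct with probability at most $\max_k\Pr(c_i=k\mid y'_i)$. These bounds are independent and have mean $1-\mathcal E$, where $\mathcal E=\mathcal E(S_{\mathcal V})$. So at positive arguments, the moment generating function of the number of correct labels is at most that of a Binomial$(n,1-\mathcal E)$ variable.

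Fix $t>0$ and let $\mathcal A=\{\mathrm{err}(\hat c)\le\mathcal E-t\}$. Hoeffding's bound and a union bound over permutations give $\mathbb Q(\mathcal A)\le K!\,e^{-2nt^2}$. Therefore
$$
\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{\log(1/\mathbb Q(\mathcal A))}\to0 .\qquad∎
$$

### 5.5 Proof of Theorem 2

The weight $v_j$ has $r$ modes, all at the point $z_j=v_j/\langle v_j,b\rangle$ of the hyperplane $\langle z,b\rangle=1$. Put $z_*=b/|b|^2$ and $\eta_*=1-|z_*|^2=1-K/\tau_*$. Write $z_j=z_*+\sqrt{\eta_*}\,\zeta_j$ with $\zeta_j\perp b$. Then
$$
1-\langle z_j,z_k\rangle=\eta_*\big(1-\langle\zeta_j,\zeta_k\rangle\big).
$$
Since $|z_j|^2=K/\tau(v_j)$, the case $j=k$ gives $\delta(\tau(v_j))=|\zeta_j|^2$.

Define $m\times m$ matrices by $D_{jk}=\langle\zeta_j,\zeta_k\rangle$ and $C_{jk}=(1-D_{jk})^{-1}$. The matrix $C$ is positive definite because $G$ is. By (5), $P_{\mathcal V}=\eta I_r$ with $\eta=\eta_*\mathbf 1^TC^{-1}\mathbf 1\in(0,1)$. Hence $S_{\mathcal V}=(\tau_{\mathcal V}/K-1)I_r$, where $\tau_{\mathcal V}=K/(1-\eta)>K$.

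The $x_k$ form a regular simplex with squared edge length $2K$. The limiting experiment is therefore equivalent to observing $\sqrt{\tau_{\mathcal V}-K}\,e_c+\mathcal N(0,I_K)$, whose Bayes error is $e_K(\tau_{\mathcal V})$.

Now $C-\mathbf 1\mathbf 1^T$ equals the entrywise product $C\circ D$. The matrix determinant lemma gives
$$
\delta(\tau_{\mathcal V})=1-\mathbf 1^TC^{-1}\mathbf 1=\frac{\det(C\circ D)}{\det C}.\tag{8}
$$
This is nonnegative by the Schur product theorem, so $\tau_{\mathcal V}\le\tau_*$.

If some $v_j$ is parallel to $b$, then $\zeta_j=0$ and both sides of (2) vanish. If $b,v_1,\dots,v_m$ lie in a plane, which is automatic for $L=2$, then $\zeta_j=t_j\zeta$ for one unit vector $\zeta$. In that case $C\circ D=\mathrm{diag}(t)\,C\,\mathrm{diag}(t)$, and (8) equals $\prod_jt_j^2$. This is (2).

In the remaining case all $\zeta_j$ are nonzero, and we may assume that $\zeta_1$ and $\zeta_2$ are not parallel. We follow the proof of Oppenheim's (1930) inequality. Let $C_k,D_k$ be the leading $k\times k$ blocks, and put
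$$
q_k=\frac{\det(C_k\circ D_k)}{\det C_k\,\prod_{j\le k}D_{jj}} .
$$
With $\beta=\det C_k/\det C_{k-1}$, the matrix $C_k-\beta e_ke_k^T$ is positive semidefinite, and so is its entrywise product with $D_k$. Expanding the determinant of that product gives
$$
\det(C_k\circ D_k)\ge\beta D_{kk}\det(C_{k-1}\circ D_{k-1}),
$$
that is, $q_k\ge q_{k-1}$. If $\phi$ is the angle between $\zeta_1$ and $\zeta_2$, then
$$
q_2=\frac{C_{11}C_{22}-C_{12}^2\cos^2\phi}{C_{11}C_{22}-C_{12}^2}>1 .
$$
So $q_m>1$, which is the strict inequality. ∎

### 5.6 Proof of Theorem 3

We keep the notation $z_j,z_*,\eta,\eta_*$. In this section $C$ denotes constants that depend only on $\mathcal B$, $v_0$ and $V$.

The number $\eta$ is the squared norm of the projection of $k_0$ onto $\mathcal K=\mathrm{span}\{k_{z_j}\}$. Since $\langle z_j,z_*\rangle=|z_*|^2$, we have $k_0-\eta_*k_{z_*}\perp\mathcal K$. Also $\|\eta_*k_{z_*}\|^2=\eta_*$. Hence $\eta_*-\eta=\eta_*^2\,\mathrm{dist}(k_{z_*},\mathcal K)^2$, or equivalently
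$$
\delta_b(\mathcal V)=\eta_*\max\big\{f(z_*)^2:\ f\in\mathcal H,\ \|f\|\le1,\ f(z_j)=0\text{ for all }j\big\}.\tag{9}
$$

**Lower bound.** Let $d$ be the least integer with $\binom{d+L-1}{L-1}>m$, so that $d\le Cm^{1/(L-1)}$. By counting dimensions, some nonzero homogeneous polynomial $p$ of degree $d$ vanishes on $\mathcal V$. By homogeneity it vanishes at every $z_j$, whatever $b$ is.

The set $\{b/|b|^2:b\in\mathcal B\}$ contains a closed cube $Q$. Lagrange interpolation on an equispaced grid of $(d+1)^L$ points of $Q$ bounds the sum of the absolute coefficients of $p$ by $C^d\max_Q|p|$. So $p$ is represented by an element of $\mathcal H$ of at most that norm. Choose $b\in\mathcal B$ so that $z_*$ maximizes $|p|$ on $Q$. Then (9) gives $\delta_b(\mathcal V)\ge\eta_*C^{-2d}$, and $\eta_*$ is bounded below on $\mathcal B$.

**Upper bound.** Let $\nu_1,\dots,\nu_{L-1}$ be an orthonormal basis of $v_0^\perp$. For $t\in\mathbb C^{L-1}$, put
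$$
v(t)=v_0+\sum_it_i\nu_i,\qquad z(t)=\frac{v(t)}{\langle v(t),b\rangle},\qquad z_0=z(0),
$$
where the inner product is extended bilinearly. Fix $\varrho$ with $\sup_{b\in\mathcal B}|z_0|<\varrho<1$. By compactness there is $\lambda\in(0,1)$ with two properties. First, $|z(t)|\le\varrho$ for all $b\in\mathcal B$ whenever every $|t_i|\le5\lambda$. Second, $v(t)/|v(t)|\in V$ for $t\in[-\lambda,\lambda]^{L-1}$.

Take $q=\lfloor m^{1/(L-1)}\rfloor$ distinct nodes in $[-\lambda,\lambda]$, and let $\omega$ be the monic polynomial with these roots. Let $\mathcal V$ consist of the weights $v(t)/|v(t)|$ with $t$ on the product grid. Let $f$ be admissible in (9), and put $\varphi(t)=f(z(t))$. Then $|\varphi|\le(1-\varrho^2)^{-1/2}$ on the polydisc of radius $5\lambda$, and $\varphi$ vanishes on the grid.

The function $u\mapsto(1-\omega(t_i)/\omega(u))/(u-t_i)$ has no singularities other than simple poles at the nodes. So the integral of $\varphi$ against the product of these functions, over the circles $|u_i|=5\lambda$, is zero. Subtracting it from Cauchy's formula,
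$$
\varphi(t)=\oint\Big[1-\prod_i\Big(1-\frac{\omega(t_i)}{\omega(u_i)}\Big)\Big]\varphi(u)\prod_i\frac{du_i}{2\pi\mathrm i\,(u_i-t_i)} .
$$
If every $|t_i|\le\lambda$, then $|\omega(t_i)/\omega(u_i)|\le2^{-q}$, and so $|\varphi(t)|\le C2^{-q}$.

It remains to carry this bound to $z_*$. Choose $\epsilon\in(0,\lambda)$ with $(1+\epsilon)\sup_b|z_0|\le\varrho$. For $u\in\mathbb C$, put $z^u=z_*+u(z_0-z_*)$ and $\psi(u)=f(z^u)$. Since $z_*\perp z_0-z_*$, we have $|z^u|\le\varrho$ for $|u|\le1+\epsilon$. Hence $|\psi|\le C$ on that disc.

Now let $|u-1|\le\epsilon/2$. Since $\langle z^u,b\rangle=1$, we have $z^u=z(t)$ with $t_i=\langle z^u,\nu_i\rangle/\langle z^u,v_0\rangle$. Because $|z_0-z_*|\le|z_0|=\langle z_0,v_0\rangle$, these satisfy $|t_i|\le\epsilon<\lambda$. So $|\psi(u)|\le C2^{-q}$.

Apply the maximum principle to $\log|\psi|$ on the region $\{|u|<1+\epsilon,\ |u-1|>\epsilon/2\}$. It gives $|f(z_*)|=|\psi(0)|\le C2^{-\mu q}$, where $\mu>0$ is the harmonic measure of the inner circle seen from $0$. As $\mu$ depends only on $\epsilon$, (9) gives the upper bound.

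**Selection.** If $\phi$ is the angle between $v$ and $b$, then $\delta_b(\{v\})=\min\{1,\tan^2\phi/(|b|^2-1)\}$. The directions of $\mathcal B$ contain an open subset of the sphere. By comparing areas, one of them makes an angle of at least $m^{-1/(L-1)}/C$ with every $\pm v$, $v\in\mathcal V$. This proves the last claim. ∎

### 5.7 Proof of Theorem 4

**(a)** We first show that $S'\succeq S$ and $S'\ne S$ imply $\mathcal E(S')<\mathcal E(S)$. The experiment $S'$ is equivalent to the experiment $S$ together with an independent experiment $S'-S$. The $x_k$ affinely span $\mathbb R^r$, so for every $k$ there is $k'$ with $(S'-S)(x_k-x_{k'})\ne0$. In the extra experiment, the likelihood ratio of $k'$ to $k$ is then unbounded. Whichever label a Bayes rule for $S$ selects, that label ceases to be optimal with positive probability. This proves the strict inequality.

By (5), it remains to decide when further modes change $P_{\{v\}}$. For the modes of $v$, the vectors $h_jk_{z_j}\otimes a_j$ are orthonormal. The residual of $k_0\otimes a$ after projection onto their span is
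$$
k_0\otimes a-\sum_jh_j^2\langle a,a_j\rangle\,k_{z_j}\otimes a_j .
$$
The matrix $P$ is unchanged if and only if $k_{z'}\otimes a'$ is orthogonal to all these residuals, for every added mode $(z',a')$. This means
$$
a'=\sum_j\frac{1-|z_j|^2}{1-\langle z',z_j\rangle}\langle a',a_j\rangle\,a_j .
$$
Since $z_j=v/\theta_j$, it is equivalent to
$$
B(v)a'=\theta a'\quad\text{and}\quad\langle z',v\rangle=1/\theta\qquad\text{for some }\theta\text{ with }|\theta|>1 .\tag{10}
$$

Assume (i) and (ii), and let $(z',a')$ be any mode. By (i) and symmetry, $E_v$ and $E_v^\perp$ are invariant under every $B_\ell$. The component of $a'$ in $E_v^\perp$ is fixed by $B(z')$, whose norm there is at most $|z'|<1$. So that component is zero. On $E_v$ we have $B(z')=\langle z',v\rangle B(v)$, which gives (10).

Conversely, fix $\ell$ and a small $t>0$. Suppose that all modes of the weight proportional to $v'=v+te_\ell$ satisfy (10). Let $\theta$, with $|\theta|>1$, be an eigenvalue of $B(v)$ of multiplicity $d$. Then $B(v')$ has $d$ orthonormal eigenvectors $a'$ with eigenvalues $\theta'$ near $\theta$, and they give modes $(v'/\theta',a')$.

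By (10), each $a'$ is an eigenvector of $B(v)$ with eigenvalue $\theta'/\langle v',v\rangle$. This eigenvalue is near $\theta$, and hence equal to $\theta$. The $d$ vectors therefore span the $\theta$-eigenspace of $B(v)$, and $B(v')=(1+tv_\ell)\theta$ on it. So $B_\ell=v_\ell\theta$ on this eigenspace.

This proves that (i) is necessary, and also the last sentence of (a). If (i) holds and (ii) fails, then some mode has $a'\in E_v^\perp$, which violates (10).

**(b)** We may take all mode vectors from the common eigenbasis. Then $P_{\mathcal V}$ is diagonal, and its $k$th entry is the number $\eta$ of Section 5.5 for $b=b^{(k)}$. If $|b^{(k)}|\le1$, no mode has this direction and the entry is zero. Otherwise the entry is at most $1-|b^{(k)}|^{-2}$, by Theorem 2. By (5), this gives the bound on $S_{\mathcal V}$.

The proof of the upper bound in Theorem 3 does not use the interior of $\mathcal B$, so it applies to the single point $\pm b^{(k)}$. It gives pools in $V$ whose $k$th entry approaches its bound. The union of these pools over $k$ proves the claim. ∎

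### 5.8 Proof of Proposition 2

**Convergence of paths.** Parametrize $I_\varepsilon$ by the angle $\phi$. With high probability $\|dM/d\phi\|\le C$, so the eigenvalues of $M$ are Lipschitz in $\phi$. Applying Theorem 1 on a finite net shows that the gap below the top eigenvalue is bounded away from zero on the whole arc. So the top eigenvector $u(\phi)$ can be chosen smoothly, with $\|u'(\phi)\|\le C_\varepsilon$.

Another net shows that $|X^Tu(\phi)|$ is bounded away from zero. The smooth choice can therefore be oriented positively throughout, and then $O=I$ in Theorem 1.

Partition the arc into pieces of length at most $\Delta$. By the Cauchy–Schwarz inequality,
$$
\frac1n\sum_i\max_{\text{pieces}}\big(\operatorname{osc}\sqrt n\,u_i\big)^2\le\Delta\int\|u'(\phi)\|^2\,d\phi\le C_\varepsilon'\Delta .
$$
Apply Theorem 1 at the partition points and let $\Delta\downarrow0$. The empirical law of $(c_i,\min_\phi\sqrt nu_i,\max_\phi\sqrt nu_i)$ then converges weakly, in probability, to the corresponding law for the limit process.

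**The limit process.** Use the scalar coordinate $\zeta$ of Section 5.5. The arc becomes $[-t,t]$, where
$$
1-t^2=\frac{\varepsilon}{(2+\varepsilon)\eta_*}.
$$
The Gaussian process $\sqrt{\eta_*}\,(F-x_c)$ has covariance $(1-\zeta\zeta')^{-1}-\eta_*$. So the limit process has the law of $\sqrt{1-\zeta^2}\,f(\zeta)$, where
$$
f(\zeta)=y_*+\sum_{k\ge1}g_k\zeta^k,\qquad y_*=\sqrt{\eta_*}\,x_c+\sqrt{1-\eta_*}\,g_0 ,
$$
and $g_0,g_1,\dots$ are independent standard normal variables. Since $g_0$ has a density, the minimum and maximum of $f$ on $[-t,t]$ are almost surely nonzero. The two fractions therefore converge to
$$
p_\pm=\Pr\big(\pm x_cf>0\text{ on }[-t,t]\big).
$$

**The exponent.** Let $Q(t)$ be the probability that $\sum_{k\ge0}g_k\zeta^k$ has no zero in $[-t,t]$. FitzGerald, Tribe and Zaboronski (2022, Sections 1 and 3.1) proved that $Q(1-2\epsilon)/\epsilon^{3/8}$ converges to a positive constant as $\epsilon\downarrow0$. Hence $Q(t)\asymp\varepsilon^{3/8}$.

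Given $c$, the variable $y_*$ is Gaussian with variance less than one. Its density is therefore at most a constant times the standard normal density, which gives $p_\pm\le CQ(t)$.

For the lower bound, write $f=y_*+g_1\zeta+\zeta^2\tilde f(\zeta)$, where $\tilde f$ is an independent copy of $\sum_{k\ge0}g_k\zeta^k$. We have $\pm x_cf>0$ on $[-t,t]$ whenever
$$
\pm x_cy_*>1,\qquad |g_1|<1,\qquad \pm x_c\tilde f>0\ \text{ on }[-t,t].
$$
Given $c$, these three events are independent. The first two have positive probabilities that do not depend on $t$, and the third has probability $Q(t)/2$. Thus $p_\pm\asymp Q(t)\asymp\varepsilon^{3/8}$. ∎
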